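# Errors-in-Variables Regression From Many Groups With Unknown Error Distributions: How Large Must the Groups Be?

Claude

*Autonomous unpublished manuscript*

Data with measurement error are often pooled from many laboratories, each with its own error distribution, which must be learned from duplicate measurements. We ask how the accuracy of nonparametric regression depends on the sizes of these groups. The errors are symmetric and ordinary smooth of order $\nu>1$, and the target has Fourier smoothness $\beta>\nu-1/2$. The known-error rate is attained when each group contains at least $n^{4\nu/(2\beta+2\nu+1)}$ of the $n$ individuals. If all groups are polynomially smaller, then every estimator is polynomially slower. For $\beta\ge2\nu-1/2$, we find the minimax rate for arbitrary group sizes, up to a factor $n^{o(1)}$. For equal groups it has a plateau, where it depends on their size and not on their number. Under the same condition, and over a range of sizes, a third replicate gives a polynomially faster rate than is possible with duplicates. For $\beta\ge4\nu-1/2$, five replicates lower the critical size itself.

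KEY WORDS: Bias reduction; Deconvolution; Heteroscedastic contamination; Incidental parameters; Minimax rate; Moment matching; Replicated measurement.

## 1. INTRODUCTION

We study estimation of a regression curve $m(x)=E(Y|X=x)$ when the individuals fall into $G$ known groups and the covariate is measured with a group-specific error. Group $g$ has $n_g$ members, $n=\sum_gn_g$, and we observe
$$(W_{gj1},W_{gj2},Y_{gj}),\qquad W_{gjl}=X_{gj}+U_{gjl},\qquad 1\le j\le n_g,\quad 1\le g\le G.\tag{1}$$
The pairs $(X_{gj},Y_{gj})$ are independent copies of $(X,Y)$, and $X$ has density $f_X$. The errors are independent of these pairs and of one another. In group $g$ they have an unknown symmetric distribution with characteristic function $\phi_g$.

If there is one known error distribution, ordinary smooth of order $\nu$, then a curve of smoothness $\beta$ can be estimated at the rate $n^{-\beta/(2\beta+2\nu+1)}$ (Fan and Truong 1993). Delaigle, Hall, and Meister (2008) showed that this rate survives when the distribution is estimated from replicates, provided that $\beta>\nu-1/2$ in our notation. They also showed that any bounded number of replicates gives the same rate. Other work with a common error distribution includes that of Li and Vuong (1998), Comte and Kappus (2015), and Capitao-Miniconi, Gassiat, and Lehéricy (2025).

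Delaigle and Meister (2007) obtained optimal rates for known heteroscedastic errors (see also Thiam 2026). For unknown errors they separated two cases. Their Case I is model (1) with $G=o(n)$. There they estimated each $\phi_g$ within its group and asked that each group carry a fixed fraction of the data, which in effect keeps $G$ bounded. In Case II every individual has its own error distribution. For that case they gave a consistent estimator based on averaged replicates and noted a possible loss of speed (see also Delaigle and Meister 2008). Other treatments of unknown heterogeneous errors use normality (McIntyre and Stefanski 2011), scale structure (Meister, Stadtmüller, and Wagner 2010; Nghiem and Potgieter 2017), or transport from an external study (Zhao, Liu, and Wang 2026).

A study with many laboratories of moderate size belongs to neither case. The $\phi_g$ are then incidental parameters in the sense of Neyman and Scott (1948), and errors made in estimating them need not average out. Where does Case I end and Case II begin, and what lies between? To our knowledge, this question has not been raised.

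Section 2 answers it for duplicates. For $G$ groups of size $k$ and $\beta\ge2\nu-1/2$, the minimax rate is, up to a factor $n^{o(1)}$, the median of
$$n^{-\beta/(2\beta+4\nu+1)},\qquad k^{-\beta/(4\nu)},\qquad n^{-\beta/(2\beta+2\nu+1)}.$$
The group size at which the third rate takes over is identified for all $\beta>\nu-1/2$. Section 3 shows that, in contrast to the homoscedastic problem, the rate can depend on the number of replicates. Proofs are given in the Appendix.

## 2. ESTIMATION PROCEDURE

Write $\mu=mf_X$ and $\langle t\rangle=1+|t|$, and let $u^{\rm ft}(t)=\int e^{itx}u(x)\,dx$. Fix a point $x_0$ and constants $B>1$,
$$\nu>1,\qquad\beta>\nu-1/2 .$$
These restrictions are in force throughout.

**Condition A.** For every $g$, $\phi_g$ is real and $B^{-1}\langle t\rangle^{-\nu}\le\phi_g(t)\le B\langle t\rangle^{-\nu}$ for all $t$.

**Condition B.**

(B1) $|f_X^{\rm ft}(t)|$ and $|\mu^{\rm ft}(t)|$ are at most $B\langle t\rangle^{-\beta-1}$ for all $t$.

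(B2) $f_X(x_0)\ge1/B$ and $E(Y^4|X)\le B$.

Conditions A and (B1) describe the classes used by Delaigle et al. (2008), whose smoothness index is our $\beta+1$. We use the continuous versions of $f_X$ and $\mu$.

Each of our estimators starts from an estimator $\widehat\mu^{\rm ft}$ and a cutoff $T\ge1$, and sets
$$\widehat\mu(x)={\rm Re}\,\frac1{2\pi}\int_{-T}^Te^{-itx}\widehat\mu^{\rm ft}(t)\,dt,\qquad\widehat m(x)=\frac{\widehat\mu(x)}{\max\{\widehat f(x),1/B\}}.\tag{2}$$
Here $\widehat f$ is $\widehat\mu$ computed with all responses equal to 1. The constants $\beta$, $\nu$, and $B$ are treated as known.

The first estimator uses only the groups with $n_g\ge T^{4\nu}$. Together they contain
$$N(T)=\sum_gn_g\,1\{n_g\ge T^{4\nu}\}$$
individuals. Fix an integer $M>\beta/(2\nu)$ and divide each such group as evenly as possible into parts $0,\dots,M$. For $l<M$, let $\widehat b_{g,l}(t)$ be the average of $\cos\{t(W_{gj1}-W_{gj2})\}$ over part $l$; its mean is $\phi_g^2(t)$. Let $\widehat\psi_g(t)$ be the average of $Y_{gj}\exp(itW_{gj1})$ over part $M$; its mean is $\mu^{\rm ft}(t)\phi_g(t)$. With $\tilde b_g=\max(\widehat b_{g,0},B^{-2}\langle t\rangle^{-2\nu})$, define
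$$\widehat\Psi_g=\sum_{l=0}^{M-1}\binom{-1/2}{l}\tilde b_g^{-1/2-l}\prod_{i=1}^l(\widehat b_{g,i}-\tilde b_g),\qquad\widehat\mu_1^{\rm ft}=\sum_{g:\,n_g\ge T^{4\nu}}\frac{n_g}{N(T)}\widehat\Psi_g\widehat\psi_g.\tag{3}$$
The term $l=0$ is the plug-in estimator of $1/\phi_g$. The other terms reduce its bias, which pooling would not remove. This is the Taylor method of bias reduction with sample splitting (see Koltchinskii and Li 2023 and references therein).

The second estimator is a version of the Case II estimator of Delaigle and Meister (2007), and it ignores the groups. Let $\widehat\psi$ and $\widehat b$ be the averages, over all individuals, of $Y_{gj}\exp\{it(W_{gj1}+W_{gj2})/2\}$ and $\cos\{t(W_{gj1}-W_{gj2})/2\}$. Put
$$\widehat\mu_2^{\rm ft}=\widehat\psi/\max(\widehat b,B^{-2}\langle t\rangle^{-2\nu}).\tag{4}$$
We write $\widehat m_1$ and $\widehat m_2$ for the estimators (2) obtained from (3) and (4).

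### 2.1 Theoretical Properties

For given group sizes, let
$$\mathcal R_n=\inf_{\tilde m}\sup\big[E\{\tilde m(x_0)-m(x_0)\}^2\big]^{1/2}.$$
The infimum is over all estimators in model (1), and the supremum is over all distributions satisfying Conditions A and B. Positive constants $c$ and $C$ may change from line to line, but never depend on $T$, $G$, or the group sizes. Set
$$\tau_0=\frac1{2\beta+4\nu+1},\qquad\tau_1=\frac1{2\beta+2\nu+1},$$
$$a_n=\max\Big[n^{\tau_0},\ \max\{T\ge1:N(T)\ge T^{2\beta+2\nu+1}\}\Big].\tag{5}$$

**Theorem 1.** Assume Conditions A and B.

(a) If $T^{4\nu}\ge M+1$ and $N(T)>0$, then $E\{\widehat m_1(x_0)-m(x_0)\}^2\le C\{T^{-2\beta}+T^{2\nu+1}/N(T)\}$.

(b) If $T^{4\nu+1}\le n$, then $E\{\widehat m_2(x_0)-m(x_0)\}^2\le C(T^{-2\beta}+T^{4\nu+1}/n)$.

Consequently, $\mathcal R_n\le Ca_n^{-\beta}$.

The main result is the converse. From here on, $B$ is assumed larger than a constant that depends only on $\beta$ and $\nu$.

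**Theorem 2.** For each $\epsilon\in(0,1)$, there are $c,T_0>0$ with the following property. Call a group small if $n_g\le T^{4\nu-\epsilon}$, and large otherwise. If $T\ge T_0$ and
$$\sum_{g\ \rm large}n_g\le T^{2\beta+2\nu+1},\qquad n\le T^{2\beta+4\nu+1},\qquad\sum_{g\ \rm small}n_g^2\le T^{2(2\beta+2\nu+1)},\tag{6}$$
then $\mathcal R_n\ge cT^{-\beta}$.

**Corollary 1.** The following hold as $n\to\infty$.

(a) If all $n_g\ge cn^{4\nu\tau_1}$, then $\mathcal R_n\asymp n^{-\beta\tau_1}$, the known-error rate. If all $n_g\le n^\kappa$ for some $\kappa<4\nu\tau_1$, then $\mathcal R_n\ge n^{-\beta\tau_1+\delta}$ for some $\delta>0$.

(b) If $\beta\ge2\nu-1/2$, then $\mathcal R_n=a_n^{-\beta}n^{o(1)}$ for arbitrary group sizes.

(c) If $\beta\ge2\nu-1/2$ and all groups have size $k\asymp n^\kappa$, then
$$\begin{aligned}\mathcal R_n&\asymp n^{-\beta\tau_0}&&\text{for }0\le\kappa<4\nu\tau_0,\\ \mathcal R_n&=k^{-\beta/(4\nu)}n^{o(1)}&&\text{for }4\nu\tau_0\le\kappa<4\nu\tau_1,\\ \mathcal R_n&\asymp n^{-\beta\tau_1}&&\text{for }4\nu\tau_1\le\kappa\le1.\end{aligned}$$

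In the first range of (c), the group labels do not improve the rate at all, even though the groups may grow polynomially. In the second range the rate is free of $n$. Starting from $n=k^{(2\beta+2\nu+1)/(4\nu)}$, one can multiply the number of groups by $k^{1/2}$ and gain at most a factor $n^{o(1)}$.

The loss comes from making both measurements in the same laboratory. If each measurement is sent to a laboratory drawn independently at random, then the errors have the common characteristic function $G^{-1}\sum_g\phi_g$. Theorem 1(a), applied with one group, then gives the known-error rate.

The idea behind Theorem 2 is a parity obstruction. A small group cannot estimate $\phi_g^2$ at frequency $T$, but many such groups together can estimate averages of its powers. The covariates reveal even powers of $\phi_g$, whereas the signal $\mu^{\rm ft}$ appears multiplied by odd powers. We therefore use priors that agree in even moments and differ by a constant factor in odd ones.

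Moment-matching priors are a standard tool (Lepski, Nemirovski, and Spokoiny 1999; Cai and Low 2011), but here one random parameter per group is not enough. A perturbation shared by about $T$ frequencies is detectable within a group once $n_g\gg T^{4\nu-1}$. Moreover, duplicates tie neighboring frequencies together. The Appendix constructs a dependent prior on all high frequencies that meets the parity constraints locally.

### 2.2 Rougher Targets

Some restriction on $\beta$ is needed in parts (b) and (c) of Corollary 1. For rough targets, small groups become useful through statistics that are quadratic in the responses.

**Proposition 1.** If all groups have size $k\ge2$, then $\mathcal R_n\le C(nk)^{-\beta/(4\beta+4\nu+4)}$.

When $\beta<2\nu-3/2$ and $\kappa$ is near $4\nu\tau_0$, this bound is polynomially smaller than $a_n^{-\beta}$. For $\nu-1/2<\beta<2\nu-1/2$, our results thus locate the critical group size but do not give the rate at every smaller size.

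## 3. THE CASE OF MORE THAN TWO REPLICATES

Additional replicates can remove the parity obstruction. For example, $\cos[t\{W_{gj1}-(W_{gj2}+W_{gj3})/2\}]$ has mean $\phi_g(t)\phi_g^2(t/2)$, which is odd in $\phi_g(t)$. This suggests weighting group $g$ by an unbiased estimator of $\phi_g^2(t/2)$ and normalizing only after pooling.

Suppose that there are $2d+1$ replicates, $d\ge1$, and that all groups have size $k\ge d+2$. Divide each group into $d+2$ nearly equal parts, in the same way for all groups. Compute $\widehat b_{g,1},\dots,\widehat b_{g,d}$ and $\widehat\psi_g$ as before from the first $d+1$ parts. Let $E_v$ denote the average over $v$ uniform on $\{v\in\mathbb R^d:v_l\ge1/(4d),\ \sum_lv_l=1/2\}$. Let $\widehat\lambda(t)$ be the average, over the last parts of all groups, of
$$E_v\cos\Big[t\Big\{W_{gj1}-\sum_{l=1}^dv_l(W_{gj,2l}+W_{gj,2l+1})\Big\}\Big].$$
With $\tilde\lambda=\max\{\widehat\lambda,(B\langle t\rangle^\nu)^{-2d-1}\}$, define $\widehat m_3$ by (2) and
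$$\widehat w_g(t)=E_v\prod_{l=1}^d\widehat b_{g,l}(tv_l),\qquad\widehat\mu_3^{\rm ft}=\frac1{G\tilde\lambda}\sum_g\widehat w_g\widehat\psi_g.\tag{7}$$

**Theorem 3.** Assume Conditions A and B and $\beta\ge2d\nu-1/2$. Then
$$E\{\widehat m_3(x_0)-m(x_0)\}^2\le C\Big\{T^{-2\beta}+\frac{T^{2\nu+1}}n\Big(1+\frac{T^{4\nu d-d+1}}{k^d}\Big)\Big\}.$$

Two consequences follow by comparison with Corollary 1.

First, take $d=1$, $\beta\ge2\nu-1/2$, and $k\asymp n^\kappa$ with $2\nu\tau_0<\kappa<4\nu\tau_1$. The choice $T=(nk)^{1/(2\beta+6\nu+1)}$ gives the rate $(nk)^{-\beta/(2\beta+6\nu+1)}$, which is polynomially faster than the minimax rate for duplicates. For instance, let $\nu=2$ (as for Laplace errors), $\beta=4$, and $G=k=n^{1/2}$. The best rate from duplicates is $n^{-1/4+o(1)}$, whereas triplicates attain $n^{-2/7}$.

Second, the choice $T=n^{\tau_1}$ gives the known-error rate as soon as $k\ge n^{(4\nu-1+1/d)\tau_1}$. For $d\ge2$, this size is polynomially below the critical size for duplicates. We do not claim that the rates in this section are optimal.

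## APPENDIX: PROOFS

By translation we take $x_0=0$. Under Condition B, $f_X$ and $m(0)$ are bounded, and
$$|\widehat m(0)-m(0)|\le C\{|\widehat\mu(0)-\mu(0)|+|\widehat f(0)-f_X(0)|\}.$$
Since $f_X$ is the special case $Y\equiv1$, the upper bounds need to be proved only for $\widehat\mu(0)$. Omitting the frequencies $|t|>T$ causes an error of at most $CT^{-\beta}$. We also use
$$\int_{-T}^T\langle t\rangle^{2\nu-\beta-1}dt\le CT^{\nu+1/2},\tag{A.1}$$
which holds because $\beta>\nu-1/2$.

**Lemma A.1.** Let $\Psi$ be a random function independent of $\widehat\psi_g$. Suppose that $E\Psi^2(t)\le\Lambda\langle t\rangle^{2\nu}$ and ${\rm var}\,\Psi(t)\le\Lambda\langle t\rangle^{6\nu}/n_g$ for $|t|\le T$. Then ${\rm var}\int_{-T}^T\Psi\widehat\psi_g\le C\Lambda T^{2\nu+1}/n_g$.

*Proof.* Both $f_X$ and $E(Y^2|X)$ are bounded. By Parseval's identity, the variance given $\Psi$ is therefore at most $Cn_g^{-1}\int_{-T}^T\Psi^2$. The conditional mean is $\int_{-T}^T\Psi\mu^{\rm ft}\phi_g$. By Minkowski's inequality and (A.1), its standard deviation is at most $C(\Lambda/n_g)^{1/2}T^{\nu+1/2}$. ∎

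### Proof of Theorem 1

For part (a), let $|t|\le T$ and $s=\langle t\rangle^{2\nu}n_g^{-1/2}$, so that $s\le C$. The variables $\widehat b_{g,l}-\phi_g^2$ are centered averages of bounded terms, so their $L_p$ norms are $O(n_g^{-1/2})$ for each $p$. The same bound holds for $\tilde b_g-\phi_g^2$.

Given $\tilde b_g$, the mean of $\widehat\Psi_g$ is the Taylor polynomial of $x^{-1/2}$ of degree $M-1$, expanded at $\tilde b_g$ and evaluated at $\phi_g^2$. Both points are at least $B^{-2}\langle t\rangle^{-2\nu}$. Taylor's theorem and Hölder's inequality give
$$|E\widehat\Psi_g-1/\phi_g|\le C\langle t\rangle^\nu s^M,\qquad E(\widehat\Psi_g-1/\phi_g)^2\le C\langle t\rangle^{2\nu}s^2.$$
Because $2\nu M>\beta$ and $n_g\ge T^{4\nu}$, the bias of $\widehat\mu_1(0)$ is at most
$$CT^{-\beta}+CT^{-2\nu M}\int_{-T}^T\langle t\rangle^{2\nu M-\beta-1}dt\le CT^{-\beta}.$$
Lemma A.1 and the independence of the groups bound the variance by $CT^{2\nu+1}/N(T)$.

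For part (b), put $b=E\widehat b=n^{-1}\sum_gn_g\phi_g^2(t/2)$ and $\psi=E\widehat\psi=\mu^{\rm ft}b$. Let $\tilde b$ be the denominator in (4). Then
$$\widehat\mu_2^{\rm ft}-\mu^{\rm ft}=\frac{\widehat\psi-\psi}b+\mu^{\rm ft}\frac{b-\tilde b}{\tilde b}+\frac{(\widehat\psi-\psi)(b-\tilde b)}{b\tilde b}.$$
The integrals of these terms over $[-T,T]$ have $L_2$ norms of order at most $(T^{4\nu+1}/n)^{1/2}$, $(T^{2\nu+1}/n)^{1/2}$, and $T^{4\nu+1}/n$. These bounds follow from Parseval's identity, (A.1), and the fourth-moment condition, respectively.

For the last assertion, take $T=a_n$ and use (b) or (a) according to which term attains the maximum in (5). ∎

### Proof of Theorem 2

Fix an integer $K$ with
$$\epsilon(K+1)/2\ge2\beta+4\nu+8.\tag{A.2}$$
Constants may depend on $K$, and $T$ is assumed large.

*Step 1: A family of models.* Let
$$\phi_*(t)=\tfrac12(1+t^2)^{-\nu/2}+\tfrac12(1+|t|)e^{-|t|}.$$
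This is the characteristic function of an equal mixture of a symmetrized gamma density and the density $2\pi^{-1}(1+x^2)^{-2}$. Since $\nu>1$, the mixture density $f_*$ satisfies $f_*(x)\asymp\langle x\rangle^{-4}$. The weak derivatives of $\phi_*$ of order at most 3 are $O(\langle t\rangle^{-\nu})$.

Choose a smooth $\chi\ge0$ that vanishes outside $(-1,1)$ and satisfies $\sum_{i\in\mathbb Z}\chi(t-i)=1$. Let $I=\mathbb Z\cap[T/4,T^2]$; we call its elements sites. Put $h_i(t)=\phi_*(t)\chi(|t|-i)$ for $i\in I$, and $h_0=\phi_*-\sum_{i\in I}h_i$. For $z\in[1,2]^I$ and $z_0=1$, define
$$\phi_z=\sum_{i\in I\cup\{0\}}z_ih_i,\qquad\text{so that}\quad\phi_*\le\phi_z\le2\phi_*.$$
Let $f_z$ be the inverse Fourier transform of $\phi_z$. Four integrations by parts give
$$|f_z(x)-f_*(x)|\le C\sum_{i\in I}i^{-\nu}\langle x\rangle^{-4}\le CT^{1-\nu}f_*(x).$$
Thus $f_z$ is a symmetric density, $f_z\asymp\langle x\rangle^{-4}$, and Condition A holds.

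Take $f_X(x)=2(x-\sin x)/(\pi x^3)\asymp\langle x\rangle^{-2}$, for which $f_X^{\rm ft}(t)=(1-|t|)_+^2$. Define $\Delta$ by $\Delta^{\rm ft}(t)=T^{-\beta-1}\zeta(|t|/T)$, where $\zeta$ is smooth, nonzero, supported on $[1,2]$, and takes values in $[0,1]$. Then
$$\Delta(0)=cT^{-\beta},\qquad|\Delta|\le CT^{-\beta}f_X,\qquad\int|\Delta(x)|\langle x\rangle^8dx\le CT^{-\beta-1}.$$
Under hypothesis $\theta\in\{0,1\}$, let $Y\in\{-1,1\}$ have regression function $m_\theta=\delta_\theta\Delta/f_X$. Here $\delta_0=\delta$ and $\delta_1=\delta/(1-\omega^2)$. The constant $\omega\le1/2$ is fixed in Step 2, and $\delta\le1$ is fixed in Step 4. Condition B holds for small $\delta$.

We use Lebesgue measure for $w=(w_1,w_2)$ and the uniform law for $y\in\{-1,1\}$ as dominating measures. One observation then has density $p_z(w)+\delta_\theta yq_z(w)$, where
$$p_z=\sum_{i,i'}z_iz_{i'}p_{ii'},\qquad q_z=\sum_{i,i'}z_iz_{i'}q_{ii'},$$
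$$p_{ii'}^{\rm ft}(s,u)=f_X^{\rm ft}(s+u)h_i(s)h_{i'}(u),\qquad q_{ii'}^{\rm ft}(s,u)=\Delta^{\rm ft}(s+u)h_i(s)h_{i'}(u).$$
The supports of these transforms show that

(P) for $i,i'\in I$, $p_{ii'}=0$ unless $|i-i'|\le2$, and $p_{0i}=p_{i0}=0$ unless $i$ is within distance 2 of $\mathbb Z\setminus I$.

In the formula $p_z(w)=\int f_X(x)f_z(w_1-x)f_z(w_2-x)\,dx$, restrict the integral to $|x-w_1|\le1$, or to $|x|\le1$. This gives
$$p_z(w)\ge c\langle w_1\rangle^{-2}\langle w_2-w_1\rangle^{-4},\qquad p_z(w)\ge c\langle w_1\rangle^{-4}\langle w_2\rangle^{-4}.$$
Suppose that $v^{\rm ft}(s,u)=J(s+u)H(s,u)$. Multiplication of $v$ by $w_1$ and by $w_2-w_1$ corresponds to $\partial_s$ and $\partial_u-\partial_s$, and the latter annihilates $J(s+u)$. The first lower bound and Parseval's identity therefore give
$$\int\frac{v^2}{p_z}\le C\iint(J^2+J'^2)(s+u)\max_{|\alpha|\le3}|\partial^\alpha H(s,u)|^2\,ds\,du.\tag{A.3}$$
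Consequently, uniformly in $z$,
$$\int\frac{p_{ii'}^2}{p_z}\le CT^{-4\nu}\ \text{ for }(i,i')\ne(0,0),\qquad\int\frac{q_z^2}{p_z}\le CT^{-2\beta-2\nu-1},\qquad\|q_{ii'}\|_1\le C.\tag{A.4}$$
The last bound also uses $\|v\|_1^2\le\int v^2/p_z$. Finally, $f_z(w_l-x)\le C\langle w_l\rangle^{-4}\langle x\rangle^4$, so the second lower bound for $p_z$ gives
$$|q_z|\le CT^{-\beta-1}p_z.\tag{A.5}$$

*Step 2: The prior.* The Gram matrix of the monomials on $[1,2]$ is invertible. Hence there is a polynomial $\eta$ with
$$\int_1^2\eta(x)x^l\,dx=1\{l\text{ odd}\}\int_1^2x^l\,dx,\qquad0\le l\le2K+1.$$
Any function $F$ of subsets of $I$ can be written uniquely as $F(O)=\sum_{A\subset O}c_A$. Its multi-affine extension is $\tilde F(x)=\sum_Ac_A\prod_{i\in A}x_i$. Let $\pi_F$ be the signed measure on $[1,2]^I$ with density $\tilde F((\eta(z_i))_{i\in I})$. For a monomial $z^\alpha$ with all exponents at most $2K+1$, we have
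$$\int z^\alpha\,d\pi_F=F(O_\alpha)\int z^\alpha\,dz,\qquad O_\alpha=\{i:\alpha_i\text{ is odd}\}.\tag{A.6}$$
In particular, $\pi_F$ has total mass $F(\emptyset)$. If $F$ is a product of two functions that depend on disjoint sets of sites, then $\pi_F$ is the corresponding product measure.

Put $R=2K$ and $D=(2K+2)R+1$. The *components* of a set $O\subset I$ are obtained by cutting it at all gaps longer than $R$. A *cluster* is a set $S$ with one component and an odd number of elements, at most $2K+1$, such that
$$V(S)=\mathbb Z\cap[\min S-R,\max S+R]\subset I.$$
Note that $|V(S)|\le D$. The cluster $S$ is a component of $O$ exactly when $e_S(O)=1\{O\cap V(S)=S\}$ equals 1. For a family $\mathcal C$ of clusters and $\gamma>0$, let
$$F_{\mathcal C}(O)=\gamma^{\#\{S\in\mathcal C:\ S\text{ is a component of }O\}}.$$

The next lemma adapts an induction used to show that lattice gas partition functions do not vanish (see Scott and Sokal 2005).

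**Lemma A.2.** Let $H_0=\max_{[1,2]}|\eta|$. There is an $\omega\in(0,1/2]$, depending only on $K$, such that $\tilde F_{\mathcal C}>0$ on $[-H_0,H_0]^I$ for all $\mathcal C$ and all $|\gamma-1|\le\omega$.

*Proof.* List from left to right the components of $O$ that belong to $\mathcal C$. Summing a geometric series gives
$$F_{\mathcal C}(O)=1+(\gamma-1)\sum_{S\in\mathcal C}e_S(O)\,F_{\mathcal C}\big(O\cap(-\infty,\min V(S))\big).$$
The two factors in each summand depend on disjoint sets of sites, so the identity also holds for the extensions.

Fix $x$. Let $x^{(i)}$ be $x$ with the coordinates beyond $i$ set to 0, and put $F_i=\tilde F_{\mathcal C}(x^{(i)})$. Then $F_i=1$ for $i<\min I$, and
$$F_i-F_{i-1}=(\gamma-1)\sum_{S\in\mathcal C:\ i\in V(S)}\{\tilde e_S(x^{(i)})-\tilde e_S(x^{(i-1)})\}F_{\min V(S)-1}.$$
The sum has at most $4^D$ terms, and $|\tilde e_S|\le(1+H_0)^D$. Suppose that $|F_l-F_{l-1}|\le F_{l-1}/2$ for all $l<i$. Then $0<F_{\min V(S)-1}\le2^DF_{i-1}$, and so
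$$|F_i-F_{i-1}|\le2\omega\{8(1+H_0)\}^DF_{i-1}.$$
The induction continues if $\omega=\{8(1+H_0)\}^{-D}/4$. ∎

Write $\pi_\gamma$ for $\pi_{F_{\mathcal C}}$ when $\mathcal C$ contains all clusters. By Lemma A.2, it is a probability measure for $|\gamma-1|\le\omega$. The prior $\Pi_0$ is uniform on $[1,2]^I$. The prior $\Pi_1$ first draws $\gamma=1\mp\omega$ with probabilities $(1\pm\omega)/2$, and then draws $z$ from $\pi_\gamma$. With this choice,
$$E\gamma=E\gamma^2=1-\omega^2=\delta_0/\delta_1.\tag{A.7}$$
Under hypothesis $\theta$, the small groups receive independent draws of $z$ from $\Pi_\theta$. The large groups have error density $f_*$ under both hypotheses.

*Step 3: Matching.* A site $i$ is *interior* if all integers within $3D$ of it belong to $I$. A set $A$ is *regular* if it consists of at most two interior sites which, if there are two, are more than $7D$ apart. Write $z^A=\prod_{i\in A}z_i$, and let $P_z=\prod_{j=1}^kp_z(w_j)$, where now $w_1,\dots,w_k\in\mathbb R^2$.

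**Lemma A.3.** If $k\le T^{4\nu-\epsilon}$, $|\gamma-1|\le\omega$, and $A$ is regular, then
$$\Big\|\int z^AP_z\,\pi_\gamma(dz)-\gamma^{|A|}\int z^AP_z\,dz\Big\|_1\le CT^{2-\epsilon(K+1)/2}.$$

*Proof.* We begin with a local bound. Let $V\subset I$ have at most $14D$ sites. Say that $O\subset V$ is *paired in $V$* if $|O|\le2K$ and, after the deletion of some points within distance $R$ of $\mathbb Z\setminus V$, it splits into pairs at distance at most $R$.

Let $A'\subset V$ with $|A'|\le2$. Let $\Phi$ be a function of subsets of $V$ such that $|\Phi|\le C$ and $\Phi(O\triangle A')=0$ whenever $O$ is paired in $V$. We claim that, for any fixed values of $z$ outside $V$,
$$\Big\|\int z^{A'}P_z\,\pi_\Phi(dz_V)\Big\|_1\le CT^{-\epsilon(K+1)/2}.\tag{A.8}$$

To prove this, let $\bar z$ equal 1 on $V$ and $z$ elsewhere, and put $v_z=p_z/p_{\bar z}-1$. Under $p_{\bar z}$, the function $v_z$ has mean 0. By (P) and (A.4), its variance is at most $CT^{-4\nu}$. The terms of the expansion
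$$P_z/P_{\bar z}=\sum_{J\subset\{1,\dots,k\}}\ \prod_{j\in J}v_z(w_j)$$
are orthogonal in $L_2(P_{\bar z})$. Those with $|J|>K$ have total squared norm at most
$$\sum_{l>K}(CkT^{-4\nu})^l\le CT^{-\epsilon(K+1)}.$$
Since $\pi_\Phi$ has bounded total variation, their contribution satisfies (A.8).

The terms with $|J|\le K$ are polynomials in $z_V$. By (P), each of their monomials $z^\alpha$ is a product of at most $K$ factors of two types. The first type is $z_iz_{i'}$ with $|i-i'|\le2$. The second is $z_i$ with $i$ within distance 2 of a point outside $V$. Represent each factor by an edge, joining $i$ to $i'$ or to that outside point.

Each connected part of the resulting multigraph spans a distance of at most $2K=R$ and has an even number of vertices of odd degree. Delete the points of $O_\alpha$ in the parts that reach outside $V$, and pair the others within their parts. This shows that $O_\alpha$ is paired in $V$. By (A.6), the terms with $|J|\le K$ integrate to 0, and (A.8) follows.

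Now let $\mathcal C_A$ consist of the clusters that have a site within distance $D$ of $A$. Apply (A.8) with $V$ equal to the set of sites within $3D$ of $A$, with $A'=A$, and with $\Phi=F_{\mathcal C_A}-\gamma^{|A|}$. This $\Phi$ depends only on sites within $2D$ of $A$.

To check the hypothesis, let $O$ be paired in $V$. Then $O\triangle A$ has at most $2K+2$ points, of three kinds:

- deleted points, all farther than $2D$ from $A$;
- pairs at distance at most $R$;
- for each $i\in A$, one single point within $R$ of $i$.

The component of such a single point lies within $D$ of $i$. It consists of that point and whole pairs, so it belongs to $\mathcal C_A$. Conversely, a component that belongs to $\mathcal C_A$ has odd size and no deleted points, so it contains a single point. Exactly $|A|$ components are therefore counted, and $\Phi(O\triangle A)=0$. Integrating (A.8) over the other coordinates proves the asserted bound with $\pi_{F_{\mathcal C_A}}$ in place of $\pi_\gamma$.

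It remains to add the other clusters, of which there are at most $CT^2$. We add them one at a time. For $S\notin\mathcal C\supset\mathcal C_A$,
$$F_{\mathcal C\cup\{S\}}(O)-F_{\mathcal C}(O)=(\gamma-1)\,e_S(O)\,F_{\mathcal C}(O\setminus V(S)).$$
The extension of the last factor is $\tilde F_{\mathcal C}$ with the coordinates in $V(S)$ set to 0. By Lemma A.2, it defines a probability measure on the coordinates outside $V(S)$. The factor $z^A\le4$ involves only those coordinates.

The set $S$ is not paired in $V(S)$, because it has odd size and all of its points are farther than $R$ from $\mathbb Z\setminus V(S)$. Thus (A.8) applies with $V=V(S)$, $A'=\emptyset$, and $\Phi=e_S$. Summing over $S$ completes the proof. ∎

*Step 4: Hellinger distance.* Let $q_z^\circ$ be the sum of the terms $z_iz_{i'}q_{ii'}$ for which $i\ne i'$ and $\{i,i'\}\setminus\{0\}$ is regular. Put $q_z'=q_z-q_z^\circ$. The Fourier transform of $q_z'$ vanishes unless $T\le|s+u|\le2T$ and one of the following holds:

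- $|s-u|\le C$;
- $|s|$ or $|u|$ is within $C$ of $T/4$;
- both $|s|$ and $|u|$ exceed $T^2/2$.

The first two regions have area $O(T)$, and on them $|s|\asymp|u|\asymp T$. Hence (A.3) gives
$$\int\frac{q_z'^2}{p_z}\le CT^{-2\beta-2}\Big(T^{1-4\nu}+T\int_{T^2/2}^\infty u^{-4\nu}du\Big)\le CT^{-2\beta-4\nu-1}.\tag{A.9}$$

Consider a small group of size $k$. Given $z$, its data have density
$$Q_z=\prod_{j=1}^k\{p_z(w_j)+\delta_\theta y_jq_z(w_j)\}=P_z+L_z+\Xi_z,$$
where $L_z=\delta_\theta\sum_jy_jq_z^\circ(w_j)\prod_{l\ne j}p_z(w_l)$ and $\Xi_z$ is the remainder. Denote the averages of these four functions under $\Pi_\theta$ by $\bar Q_\theta$, $\bar P_\theta$, $\bar L_\theta$, and $\bar\Xi_\theta$.

The function $q_z^\circ$ has at most $CT^4$ terms, each with $|A|\in\{1,2\}$. Lemma A.3, (A.2), (A.4), and (A.7) therefore give
$$\|\bar P_0-\bar P_1\|_1+\|\bar L_0-\bar L_1\|_1\le CkT^{-2\beta-4\nu-2}.\tag{A.10}$$

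Put $\sigma=\delta_\theta^2\int q_z^2/p_z$ and $\sigma_4=\delta_\theta^4\int q_z^4/p_z^3$. By (A.4), (A.5), and $\beta>\nu-1/2$, we have $k\sigma\le1$ and
$$\sigma_4\le CT^{-2\beta-2}\sigma\le C\delta^2T^{-2\beta-4\nu-1}.$$
Products of the $y_j$ over distinct index sets are orthogonal, so
$$\int\frac{\Xi_z^2}{P_z}=k\delta_\theta^2\int\frac{q_z'^2}{p_z}+\sum_{l\ge2}\binom kl\sigma^l.$$
Expanding the fourth power gives
$$\int\frac{(Q_z-P_z)^4}{P_z^3}=(1+6\sigma+\sigma_4)^k-4(1+3\sigma)^k+6(1+\sigma)^k-3\le k\sigma_4+C(k\sigma)^2.$$
By (A.9), both integrals are at most $C\delta^2\varrho_k$, where
$$\varrho_k=kT^{-2\beta-4\nu-1}+k^2T^{-2(2\beta+2\nu+1)}.$$
The functions $x^2/y$ and $x^4/y^3$ are jointly convex for $y>0$. Hence the same bounds hold for the averaged functions.

Let $\ell(x)=\min\{|x|,x^2/(\bar Q_0+\bar Q_1)\}$. Then $(\bar Q_0^{1/2}-\bar Q_1^{1/2})^2\le\ell(\bar Q_0-\bar Q_1)$ and $\ell(x_1+x_2+x_3)\le9\sum_i\ell(x_i)$. Moreover,
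$$\ell(\bar\Xi_\theta)\le2\bar\Xi_\theta^2/\bar P_\theta+8(\bar Q_\theta-\bar P_\theta)^4/\bar P_\theta^3.$$
This is immediate where $\bar Q_\theta\ge\bar P_\theta/2$. Elsewhere it follows from $2|\bar\Xi_\theta|\le\bar\Xi_\theta^2/\bar P_\theta+\bar P_\theta$ and $\bar P_\theta\le2|\bar Q_\theta-\bar P_\theta|$.

Together with (A.10), these bounds show that a small group contributes a squared Hellinger distance of at most $C(\delta^2+T^{-1})\varrho_k$. By (A.4) and (A.5), a large group contributes at most $C\delta^2n_gT^{-2\beta-2\nu-1}$.

The groups are independent under each hypothesis, and squared Hellinger distance is subadditive over products. By (6), the total is at most $C(\delta^2+T^{-1})$, with $C$ free of $\delta$. Choose $\delta$ and $T_0$ so that it is at most $1/4$. The two laws of the data are then within total variation distance $1/2$, whereas
$$|m_1(0)-m_0(0)|\ge c\,\delta\omega^2T^{-\beta}.$$
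Le Cam's testing argument for two mixtures (see Tsybakov 2009, chap. 2) gives $\mathcal R_n\ge cT^{-\beta}$. ∎

### Proof of Corollary 1

All upper bounds follow from Theorem 1. The choice $T=n^{\tau_1}$ always satisfies (6), which proves the lower bound $cn^{-\beta\tau_1}$.

For the second assertion of (a), take $T=n^\tau$ with
$$\max\{\tau_0,\ \kappa/(4\nu),\ (1+\kappa)\tau_1/2\}<\tau<\tau_1.$$
This is possible because $\kappa<4\nu\tau_1<1$. For small $\epsilon$ there are no large groups, and $\sum_gn_g^2\le n^{1+\kappa}$. Thus (6) holds.

Now let $\beta\ge2\nu-1/2$. The third inequality in (6) then follows from the second, because $\sum_{g\ \rm small}n_g^2\le nT^{4\nu}$. Take $T=(2a_n)^{4\nu/(4\nu-\epsilon)}$. The large groups contain at most $N(2a_n)<(2a_n)^{2\beta+2\nu+1}$ individuals, so (6) holds. Since $\epsilon$ is arbitrary and $a_n\le n$, part (b) follows.

For equal sizes, $a_n=\max\{n^{\tau_0},\min(k^{1/(4\nu)},n^{\tau_1})\}$, which gives the middle line of (c). For the first line, use $T=n^{\tau_0}$ with $\epsilon$ so small that no group is large. The last line is contained in (a). ∎

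### Proof of Proposition 1

Fix $t$, and let $\widehat\psi_g$ and $\widehat\psi_g'$ be computed from two halves of group $g$. Put $\widehat S=G^{-1}\sum_g{\rm Re}(\widehat\psi_g\overline{\widehat\psi_g'})$ and $b=G^{-1}\sum_g\phi_g^2$. Then
$$S=E\widehat S=|\mu^{\rm ft}|^2b,\qquad{\rm var}\,\widehat S\le C\{S/n+1/(nk)\}.$$
We have $(\widehat S_+^{1/2}-S^{1/2})^2\le\min\{|\widehat S-S|,(\widehat S-S)^2/S\}$. Use the first bound when $S\le(nk)^{-1/2}$ and the second otherwise. This gives $E(\widehat S_+^{1/2}-S^{1/2})^2\le C(nk)^{-1/2}$.

Let $\tilde b$ be the overall average of $\cos\{t(W_{gj1}-W_{gj2})\}$, truncated below at $B^{-2}\langle t\rangle^{-2\nu}$. The estimator $(\widehat S_+/\tilde b)^{1/2}$ of $|\mu^{\rm ft}|$ has $L_2$ error at most
$$C\langle t\rangle^\nu(nk)^{-1/4}+C\langle t\rangle^{2\nu-\beta-1}n^{-1/2}\le C\langle t\rangle^\nu(nk)^{-1/4}.$$
Give it the phase of $G^{-1}\sum_g\widehat\psi_g$, whose mean is $\mu^{\rm ft}G^{-1}\sum_g\phi_g$. Because $|x/|x|-x'/|x'||\le2|x-x'|/|x|$, this adds an $L_2$ error of at most $C\langle t\rangle^\nu n^{-1/2}$. The estimator (2) thus has $L_2$ error at most $C\{T^{-\beta}+T^{\nu+1}(nk)^{-1/4}\}$. Take $T=(nk)^{1/(4\beta+4\nu+4)}$. ∎

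### Proof of Theorem 3

Let $w_g=E\widehat w_g=E_v\prod_l\phi_g^2(tv_l)$, so that $w_g\asymp\langle t\rangle^{-2d\nu}$. The coefficients of the replicates in the definition of $\widehat\lambda$ sum to 0. Hence
$$\lambda=E\widehat\lambda=G^{-1}\sum_g\phi_gw_g\ge(B\langle t\rangle^\nu)^{-2d-1},\qquad E(\tilde\lambda-\lambda)^2\le C/n.$$

For $u$ and $u'$ of the same sign, the product formula for cosines gives
$$|{\rm cov}\{\widehat b_{g,l}(u),\widehat b_{g,l}(u')\}|\le Ck^{-1}\langle u-u'\rangle^{-2\nu},$$
and this bound is integrable in $u'$. Expand the product in (7) around the means of its independent factors. Any $d-1$ coordinates of $v$ have a bounded joint density. A term with $j\ge1$ centered factors therefore has second moment at most
$$Ck^{-j}\langle t\rangle^{-\min(j,d-1)}\langle t\rangle^{-4\nu(d-j)}.$$
Put $\xi=\langle t\rangle^{4\nu-1}/k$ and $\Lambda=1+T^{4\nu d-d+1}/k^d$. For $|t|\le T$, we obtain
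$$\frac{{\rm var}\,\widehat w_g}{w_g^2}\le C\Big(\sum_{j=1}^{d-1}\xi^j+\langle t\rangle\xi^d\Big)\le C\Lambda\min\{1,\langle t\rangle^{4\nu}/k\}.$$

Condition on $\tilde\lambda$, which is independent of all $\widehat w_g$ and $\widehat\psi_g$. Lemma A.1 applies to $\Psi=\widehat w_g/\tilde\lambda$ with $C\Lambda$ in place of $\Lambda$. The conditional variance of $\widehat\mu_3(0)$ is thus at most $C\Lambda T^{2\nu+1}/n$.

The conditional mean is $(2\pi)^{-1}\int_{-T}^T\mu^{\rm ft}\lambda/\tilde\lambda$. Its $L_2$ distance from $\mu(0)$ is at most
$$CT^{-\beta}+Cn^{-1/2}\int_{-T}^T\langle t\rangle^{(2d+1)\nu-\beta-1}dt\le CT^{-\beta}+Cn^{-1/2}T^{\nu+1/2},$$
because $\beta\ge2d\nu-1/2$. ∎
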